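# When a Reduced-Order Model Certifies Convergence under All Exponentially Stable Fast Dynamics: A Gradient-Flow Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The large-signal stability of microgrids (MGs) is commonly assessed on a reduced-order model (ROM) obtained by singular perturbation. The general theorems behind this practice leave an offset in the stability estimate, and a sustained oscillation can hide in that offset. This paper determines when the ROM excludes such behavior. We fix a ROM with a $C^1$ unforced vector field. We then consider all locally Lipschitz full-order models that reduce to it, have an exponentially stable boundary layer, and contain the perturbation coefficient $\varepsilon$ only in front of the fast derivative. We prove that all these models converge to their equilibrium sets, on bounded regions and for small $\varepsilon$, if and only if on each bounded region the ROM is, away from its equilibria, a gradient flow in a metric of bounded condition number. The equilibrium set is arbitrary. If the condition fails, a first-order lag with an arbitrarily small $C^1$ coupling creates periodic solutions along a sequence $\varepsilon\to0$. For an input-to-state stable ROM, a local form of the condition is necessary and sufficient for a semiglobal estimate with no offset and with gains that depend on the ROM only. The main tool is a $C^1$ closing lemma that is uniform near degenerate equilibria.

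## I. Introduction

Microgrids (MGs) combine slow power-sharing and secondary controllers with much faster filters, inner control loops and network transients. Singular perturbation theory separates such a system into a reduced-order model (ROM) and a boundary layer model (BLM). Ma, Wang, Yuan and Hong [1] proposed to assess the large-signal stability of an MG with control inputs from these two models alone. Many full-order systems share one ROM, so the assessment is conclusive only if all of them behave as the ROM does.

In [2], [3], input-to-state stability (ISS) of the ROM and asymptotic stability of the BLM were shown to give an ISS estimate up to an offset, which shrinks with the perturbation coefficient. The stability estimates in [1] have the same form. Such an estimate does not say whether the full-order system settles or oscillates forever.

Several sufficient conditions remove the offset. The classical ones are exponential stability [4, Ch. 11] and the quadratic-type Lyapunov functions of Saberi and Khalil [5]. Convergence was proved for gradient-based controllers in [6], for contracting ROMs in [7], and for discrete-time averaged, metrically subregular iterations in [8]. To our knowledge, no necessary and sufficient condition for convergence has been published. The question arises whenever the ROM has deadbands, scheduled gains, or multiple or degenerate operating points.

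This paper gives such a condition, for $C^1$ unforced ROMs and for locally Lipschitz, $\varepsilon$-independent right-hand sides with an exponentially stable BLM. The contributions are the following.

- Convergence on bounded regions holds for every such full-order model exactly when the ROM is a gradient flow, off its equilibria, in a metric whose condition number is bounded on each region (Theorem 1).
- For an ISS ROM, a local version of this condition characterizes both offset-free ISS with gains determined by the ROM and asymptotic stability of all full-order models (Theorem 2). It is strictly weaker than the quadratic-type condition.
- We prove a $C^1$ closing lemma for curves whose error is small relative to the local speed, with no assumption on the equilibria (Lemma 3).

Section II describes the models. Section III states and proves the results. Section IV applies them to MG controllers, and Section V concludes.

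## II. Large-Signal Modeling of Two-Time-Scale Systems

We write $|\cdot|$ for the Euclidean norm, $\|u\|$ for the essential supremum of a signal, and $B_R$ for the open ball of radius $R$ about the origin. Inputs are locally absolutely continuous.

### A. Full-Order, Reduced-Order and Boundary Layer Models

Consider

$$\dot x=f(x,z,u),\qquad \varepsilon\dot z=g(x,z,u),\tag{1}$$

with $x\in\mathbb R^n$ and $z\in\mathbb R^m$. In an MG, $x$ collects angles, filtered powers and integrator states, $z$ collects fast currents and voltages, and $u$ is a command from a higher control level.

*Assumption 1 (Regularity):* The functions $f,g$ are locally Lipschitz and independent of $\varepsilon$, and $g(x,h(x,u),u)=0$ for a locally Lipschitz function $h$.

With $y=z-h(x,u)$ and $\tau=t/\varepsilon$, the ROM and the BLM are

$$\dot x=F(x,u):=f(x,h(x,u),u),\qquad \frac{dy}{d\tau}=g(x,y+h(x,u),u).$$

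*Assumption 2 (Stability of BLM):* For every $R$ there are $M_R\ge1$ and $\lambda_R>0$ such that the BLM satisfies $|y(\tau)|\le M_Re^{-2\lambda_R\tau}|y(0)|$ whenever $|x|,|u|,|y(0)|\le R$.

*Assumption 3 (Smoothness of ROM):* The unforced field $F(x):=F(x,0)$ is $C^1$.

*Definition 1:* A *full-order model* (FOM) of a given ROM is any system (1), with any $m$, that has this ROM and satisfies Assumptions 1 and 2. A *lag model* is an FOM of the form

$$\dot x=F(x,u)+k(x,z-x),\qquad \varepsilon\dot z=x-z,\qquad k(x,0)=0.\tag{2}$$

It is a *$C^1$ lag model* if the coupling $k$ is $C^1$. Its BLM is $dy/d\tau=-y$.

*Remark 1:* Two of these restrictions deserve comment. If $f$ could depend on $\varepsilon$, the ROM $\dot x=-x^3$ would have the unstable model $\dot x=\varepsilon x-x^3$. Global asymptotic stability of the BLM, as assumed in [1], [2], is also too weak. The system $\dot x=x-2z$, $\varepsilon\dot z=(x-z)^3$ has ROM $\dot x=-x$ and BLM $dy/d\tau=-y^3$, yet its linearization has the eigenvalue $1$ for every $\varepsilon$.

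### B. Relative Errors and Uniform Gradient Fields

Put $a(x)=|F(x)|$ and $Z=\{x:F(x)=0\}$.

*Definition 2:* For $0<\delta<1$, a *$\delta$-curve* is a locally absolutely continuous curve $\gamma$ with

$$|\dot\gamma-F(\gamma)|\le\delta\,a(\gamma)\quad\text{almost everywhere}.\tag{3}$$

It is *closed* if it is nonconstant and its endpoints coincide.

Along a $\delta$-curve, $|\frac{d}{dt}a(\gamma)|$ is locally bounded by a multiple of $a(\gamma)$. Hence a $\delta$-curve that meets $Z$ is constant.

*Definition 3:* $F$ is a *uniform gradient field* on an open set $\Omega$ if $F=-P\nabla V$ on $\Omega\setminus Z$. Here the potential $V$ is $C^1$ on $\Omega\setminus Z$, and $P(x)$ is continuous, symmetric and positive definite, with condition number bounded on $\Omega\setminus Z$.

This is equivalent to the *angle condition* (compare [9]): for some $\delta\in(0,1)$,

$$\nabla V\ne0,\qquad \nabla V\cdot F\le-\delta\,|\nabla V|\,|F|\qquad\text{on }\Omega\setminus Z.\tag{4}$$

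Indeed, $p\cdot Pp\ge |p||Pp|/\operatorname{cond}P$ for every vector $p$. Conversely, with $p=\nabla V$ and $v=-F$, take

$$P=\frac{vv^T}{p\cdot v}+\frac{|v|}{|p|}\Big(I-\frac{pp^T}{|p|^2}\Big).$$

This matrix is positive definite and $Pp=v$. Its condition number depends only on the directions of $p$ and $v$, which by (4) range over a compact set.

## III. Exact Stability Assessment from the Reduced-Order Model

### A. Convergence and Stability Assessment Theorems

*Theorem 1 (Convergence):* Let Assumption 3 hold and $u=0$. The following are equivalent.

(a) For every FOM and every $R$ there is $\varepsilon^*>0$ such that, for $\varepsilon\le\varepsilon^*$, each solution with $|x(t)|,|y(t)|\le R$ for all $t\ge0$ converges to the equilibrium set $\{x\in Z,\ y=0\}$.

(b) For every $C^1$ lag model and every $R$, the set $\{|x|,|y|\le R\}$ contains no nonconstant periodic solution when $\varepsilon$ is small enough.

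(c) For every $R$ there is $\delta>0$ such that $B_R$ contains no closed $\delta$-curve.

(d) $F$ is a uniform gradient field on every ball $B_R$.

If these conditions fail, (b) is violated by couplings $k$ of arbitrarily small $C^1$ norm.

Recall that the ROM is ISS if its solutions satisfy $|x(t)|\le\hat\beta(|x(0)|,t)+\hat\alpha(\|u\|)$ for some $\hat\beta\in\mathcal{KL}$ and $\hat\alpha\in\mathcal K$. In that case $Z=\{0\}$.

*Theorem 2 (ISS without offset):* Let Assumption 3 hold and let the ROM be ISS. The following are equivalent.

(a) There are $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K$, depending on the ROM only, with the following property. For every FOM and every $\mu>0$ there is $\varepsilon^*>0$ such that

$$|x(t)|\le\beta\big(|x(0)|+|y(0)|,\,t\big)+\alpha(\|u\|),\qquad t\ge0,\tag{5}$$

whenever $\varepsilon\le\varepsilon^*$ and $\max\{|x(0)|,|y(0)|,\|u\|,\|\dot u\|\}\le\mu$.

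(b) Statement (a) holds when restricted to $C^1$ lag models and $u=0$.

(c) For every FOM, the equilibrium $(x,y)=(0,0)$ of the unforced system is asymptotically stable for all small $\varepsilon$.

(d) On some ball $B_r$, $F$ is a uniform gradient field whose potential is continuous and positive definite on $B_r$.

When they hold, $\varepsilon^*$ in (a) can be chosen so that also

$$|y(t)|\le Ce^{-\lambda t/2\varepsilon}|y(0)|+|x(t)|+\sqrt{\|u\|},\tag{6}$$

where $C,\lambda>0$ depend on the FOM and on $\mu$.

*Remark 2:* Necessity refers to the class of all FOMs, which is all that an assessment based on the ROM can see. A particular FOM may converge although its ROM fails the test. The counterexamples below work along a sequence $\varepsilon_j\to0$. Their couplings are $C^1$, except that the one violating Theorem 2(c) is only Lipschitz. We make no claim about smoother couplings.

The proofs rest on four lemmas. Lemmas 1 and 2 show that fast dynamics act as a small relative error, which a uniform gradient field tolerates. Lemmas 3 and 4 turn closed $\delta$-curves into periodic solutions of a lag model.

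### B. Fast Dynamics as a Relative Error

*Lemma 1:* Fix an FOM, $R\ge\mu>0$ and $\kappa\in(0,1]$. There are $C,\lambda>0$ such that the following holds for all small $\varepsilon$. If $|x(0)|,|y(0)|,|u(0)|\le\mu$, then, as long as $|x|,|y|,|u|,|\dot u|\le R$,

$$|y(t)|\le M_\mu e^{-\lambda t/\varepsilon}|y(0)|+C\varepsilon,\tag{7}$$

$$|y(t)|\le\kappa\,a(x(t))+Ce^{-\lambda t/2\varepsilon}|y(0)|+C\sqrt{\varepsilon\|u\|}.\tag{8}$$

If $u=0$ and these bounds hold for all $t\ge0$, then either $a(x(t))\to0$, or $|y|\le\kappa a(x)$ from some time on.

*Proof:* Choose $R'>R$ with $|z-h(x,0)|<R'$ in the region considered, and put $\lambda=\min\{\lambda_{R'},\lambda_\mu\}$. For $|x|,|y|,|u|\le R'$ define the standard converse Lyapunov function

$$W(x,y,u)=\sup_{\tau\ge0}e^{\lambda\tau}|\hat y(\tau)|,$$

where $\hat y$ solves the BLM with $\hat y(0)=y$. The supremum may be restricted to $\tau\le\lambda^{-1}\log M_{R'}$, so $W$ is Lipschitz. Moreover $|y|\le W\le M_{R'}|y|$, and $W$ decays at least at rate $\lambda$ along the BLM.

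Along (1), therefore, $\dot W\le-\lambda W/\varepsilon+C(|\dot x|+|\dot u|)$. Initially $W\le M_\mu|y(0)|$, and (7) follows.

Next let $W_0=W(x,z-h(x,0),0)$. Since $|g(x,z,u)-g(x,z,0)|\le C|u|$, we have

$$\dot W_0\le-\frac\lambda\varepsilon W_0+C|\dot x|+\frac C\varepsilon|u|,\qquad |\dot x|\le a+C(W_0+|u|).$$

Also $|\dot a|\le C|\dot x|$. For $E=W_0-\kappa a$ and small $\varepsilon$ this gives

$$\dot E\le-\frac{\lambda}{2\varepsilon}W_0+Ca+\frac C\varepsilon|u|\le-\frac{\lambda}{2\varepsilon}E-a+\frac C\varepsilon|u|.\tag{9}$$

Hence $|y|\le W_0+C|u|\le\kappa a+Ce^{-\lambda t/2\varepsilon}|y(0)|+C\|u\|$. Together with (7) and $\min\{\varepsilon,\|u\|\}\le\sqrt{\varepsilon\|u\|}$, this proves (8).

Let $u=0$. If $E\le0$ at some time, then (9) keeps it so, and $|y|\le\kappa a$ thereafter. Otherwise (9) gives $\int_0^\infty a\,dt\le E(0)$. As $a(x(t))$ is Lipschitz in $t$, it tends to zero. ∎

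The next lemma uses the existence theorem for smooth time functions [10], [11, Theorem 2], in the following form. Let $\mathcal C$ be a continuous field of closed, pointed convex cones with nonempty interior on a manifold. Suppose that an open field of convex cones contains the nonzero vectors of $\mathcal C$, and that no nonconstant closed piecewise smooth curve has its velocity in this open field. Then some smooth function has positive derivative on every nonzero vector of $\mathcal C$.

*Lemma 2:* Let $\Omega$ be open.

(i) If $\Omega$ contains no closed $\delta$-curve, then (4) holds with constant $\delta/2$ and a smooth $V$.

(ii) If (4) holds with constant $\delta$, every $\delta/2$-curve that stays in a compact subset of $\Omega$ for $t\ge0$ satisfies $a(\gamma(t))\to0$ as $t\to\infty$. The same is true in backward time.

*Proof:* (i) On $\Omega\setminus Z$, let $\mathcal C(x)$ consist of the vectors within angle $\arcsin(\delta/2)$ of $F(x)$. A curve whose velocity makes an angle less than $\arcsin\delta$ with $F$ becomes a $\delta$-curve when traversed at speed $\sqrt{1-\delta^2}\,a$. No such curve is closed, so the quoted theorem applies. The negative $V$ of the resulting function satisfies $\nabla V\cdot(F+d)<0$ for all $|d|\le\delta a/2$, which gives (4).

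(ii) A nonconstant $\delta/2$-curve avoids $Z$ and satisfies $\dot V\le-\frac\delta2|\nabla V|a$. If it had a limit point $p\notin Z$, the monotone function $V(\gamma(t))$ would converge to $V(p)$. But each passage close to $p$ lowers $V$ by a fixed amount, a contradiction. ∎

### C. A Closing Lemma for Relative Errors

Lemmas 3 and 4 will be applied only to solutions in a bounded set. After multiplying $F$ by a smooth cutoff equal to one on a larger ball, we may assume in this subsection that $F$ is $C^1$ with compact support. Let $L$ be its Lipschitz constant.

For a vector field $w$, let $\|w\|_*$ be the least $\theta$ such that $|w|\le\theta a$ and $w$ is $\theta$-Lipschitz.

*Lemma 3:* For every compact $K$ and $\theta>0$ there is $\delta>0$ with the following property. For each $\delta$-curve $\gamma:[0,T]\to K\setminus Z$ there is a $C^1$ field $w$ with $\|w\|_*\le\theta$, whose support is compact, disjoint from $Z$ and within distance $\theta$ of $K$, such that one of the following holds.

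(i) $F+w$ has a nonconstant periodic orbit within distance $\theta$ of $K$.

(ii) $F+w$ has a solution with $|x(t)-\gamma(t)|\le\theta a(\gamma(t))$ on $[0,T]$.

If $\gamma$ is closed, $w$ can be chosen so that (i) holds.

*Remark 3:* Step 3 below follows Pugh's strategy [12], [13] of selecting two close returns and joining them gradually along a long flow box. Measuring the box in units of $|F|$ is an idea of Liao; see [14]. In place of Pugh's linear-algebra lemma we use a normalization of the kind introduced by Tyler [15] and Forster [16], which makes the length of the box depend only on $n$ and $\theta$ after rescaling time. For pseudo-orbits with absolute errors, see [17].

*Proof:* Rescaling time, we may assume $L\le1/100$. By Gronwall's inequality, every $\rho$-curve with $\rho\le1/10$ then satisfies

$$|\dot\gamma(t)-F(\gamma(t'))|\le\tfrac14a(\gamma(t'))\qquad\text{for }|t-t'|\le1.\tag{10}$$

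In particular, $|\gamma(t)-\gamma(t')|\ge\frac34|t-t'|\,a(\gamma(t'))$ for such times.

A *$\rho$-return* of a curve avoiding $Z$ is a pair of times with $t-t'\ge1$ and $|\gamma(t)-\gamma(t')|\le\rho\,a(\gamma(t'))$. Its *duration* is $t-t'$. Fix $N\ge\max\{2,30n/\theta\}$. We will choose $\eta_0$, then $\eta$, then $\delta$.

**Step 1: short returns.** Suppose that there are $\rho_j\to0$ and $\rho_j$-curves $\gamma_j$, within distance $\rho_j$ of $K$, that have $\rho_j$-returns $(0,T_j)$ with $T_j\le N$. Along a subsequence, $\gamma_j(0)\to p\in K$ and $T_j\to T_\infty\ge1$. If $p\notin Z$, the curves converge to a nonconstant periodic orbit of $F$ in $K$, and (i) holds with $w=0$.

If $p\in Z$, put $A=DF(p)$. Along a further subsequence, $(\gamma_j-\gamma_j(0))/a(\gamma_j(0))$ converges to a solution of

$$\dot v=v_0+Av,\qquad |v_0|=1,\qquad v(0)=v(T_\infty)=0.$$

Then $q=\dot v$ is a nonzero periodic solution of $\dot q=Aq$ with mean zero. It is therefore nonconstant, and $Aq$ never vanishes. Choose a smooth cutoff $\chi_0$, equal to one on the orbit of $q$ and compactly supported in $\{v:Av\ne0\}$. Set

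$$w(x)=\chi_0\big((x-p)/r\big)\,\big(A(x-p)-F(x)\big).$$

As $r\to0$, on the support we have $a\ge cr$ for some $c>0$, $|w|=o(r)$ and $Dw=o(1)$. The field $F+w$ has the periodic orbit $p+rq$, so (i) holds again.

We may thus fix $\eta_0>0$ such that no $\eta_0$-curve within distance $\eta_0$ of $K$ has an $\eta_0$-return of duration at most $N$.

**Step 2: realizing the curve up to its first return.** Fix a small $\eta>0$. In this step $o(1)$ refers to $\delta\to0$, uniformly in $\gamma$.

If $\gamma$ has an $\eta$-return, shorten $[0,T]$ so that it ends at the first time at which one is completed. By (10), a closed curve always has such a return. In either case, continuity and (10) give $|\gamma(t)-\gamma(t')|\ge\eta a(\gamma(t'))$ for $t-t'\ge1$. Since $a$ is $L$-Lipschitz,

$$|\gamma(t)-\gamma(t')|\ge\tfrac\eta2\max\{a(\gamma(t)),a(\gamma(t'))\}\qquad\text{for }|t-t'|\ge1.\tag{11}$$

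Continue $\gamma$ beyond $T$ by the flow of $F$. Let $\zeta(t)$ be the average of $\gamma$ over $[t,t+\sqrt\delta]$, and put $e=\dot\zeta-F(\zeta)$. Both $|\zeta-\gamma|$ and $|e|$ are $O(\sqrt\delta)\,a(\gamma)$. With $e_0=\dot\gamma-F(\gamma)$,

$$\dot e(t)=\frac{e_0(t+\sqrt\delta)-e_0(t)}{\sqrt\delta}+\frac1{\sqrt\delta}\int_t^{t+\sqrt\delta}\big[DF(\gamma(t'))-DF(\zeta(t))\big]\dot\gamma(t')\,dt'.$$

As $DF$ is uniformly continuous, $|\dot e|=o(1)\,a(\gamma)$.

Apply (10) to $\zeta$ for times less than one apart, and (11) for the others. It follows that $\zeta(t)\mapsto e(t)$ is a well-defined $\theta_1$-Lipschitz map on $\Gamma=\zeta([0,T])$ and that $|e|\le\theta_1a(\zeta)$, where $\theta_1=o(1)$.

Extend this map to $\mathbb R^n$ by Kirszbraun's theorem. Project its value at $x$ onto the closed ball about zero of radius $\theta_1\big(a(x)-\Lambda\operatorname{dist}(x,\Gamma)\big)_+$, where $\Lambda$ is a large constant independent of $\delta$. The resulting field is unchanged on $\Gamma$ and has norm $\|\cdot\|_*=o(1)$. Its support is compact, misses $Z$, and lies within $\sup a/\Lambda$ of $\Gamma$.

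A sufficiently fine mollification keeps the support and norm properties, up to arbitrarily small changes. It also moves the solution $\zeta$ as little as we wish on the finite interval $[0,T]$. Thus, for $\delta$ small in terms of $\eta$, we obtain a smooth $w_1$ with $\|w_1\|_*\le\eta$ and a solution $x$ of $F_1=F+w_1$ with $|x-\gamma|\le\eta a(\gamma)$.

If there was no $\eta$-return, this proves (ii). Otherwise $x$ has a $4\eta$-return.

**Step 3: closing.** Here $o(1)$ refers to $\eta\to0$. Constants may depend on $F$ and $N$, but not on the curve. Returns are impossible in dimension one, so $n\ge2$.

*The flow box.* Shift time so that the return is $(0,T)$, and put $p=x(0)$ and $H=F_1(p)^\perp$. By (10), changing $T$ by $O(\eta)$ gives $x(T)-p\in H$ with $|x(T)-p|=O(\eta)a(p)$. Step 1 gives $T>N$.

Let $\phi_t$ be the flow of $F_1$, let $\Phi(t)=D\phi_t(p)$, and let $\mathcal D=\{v\in H:|v|<\sqrt\eta\,a(p)\}$. On $[0,N]\times\mathcal D$, uniform continuity of $DF$ and $\|w_1\|_*\le\eta$ give

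$$D\phi_t(p+v)=\Phi(t)+o(1),\qquad F_1(p+v)=F_1(p)+o(1)\,a(p).$$

An orbit leaving $p+\mathcal D$ cannot meet it again within time $N$, by (10) and Step 1. Therefore $(t,v)\mapsto\phi_t(p+v)$ is a $C^1$ embedding of $[0,N]\times\mathcal D$. On its image, the box, $a$ is comparable to $a(p)$.

*The normalization.* Let $\pi$ be the orthogonal projection onto $H$. Fix a smooth $\psi:[0,N]\to[0,1]$, supported in $(0,N)$, with integral $N/2$. Among linear maps $S:H\to H$ of determinant one, minimize

$$\int_0^N\psi(t)\log\|S\pi\Phi(t)^{-1}\|_{\rm F}^2\,dt,$$

where $\|\cdot\|_{\rm F}$ is the Frobenius norm. The maps $\pi\Phi(t)^{-1}$ are onto $H$, with singular values bounded above and below. Hence a minimizer exists, and comparison with $S=I$ bounds $S$ and therefore $S^{-1}$.

Put $B(t)=S\pi\Phi(t)^{-1}$ and

$$G(t)=\frac{2(n-1)}N\int_0^t\psi\,\frac{BB^T}{\|B\|_{\rm F}^2}\,dt'.$$

Varying $S$ to $e^{\epsilon X}S$ shows that $\operatorname{tr}(XG(N))=0$ for every traceless $X$. Also $\operatorname{tr}G(N)=n-1$. Consequently

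$$G(N)=I,\qquad 0\preceq G(t)\preceq I.\tag{12}$$

Define $C^1$ coordinates on the box by $s(\phi_t(p+v))=t$ and $\sigma(\phi_t(p+v))=Sv$. Inverting the derivative of the embedding gives

$$D\sigma=B(s)+o(1),\qquad |Ds|\le C/a(p).\tag{13}$$

*The pair to be joined.* Consider the $\sigma$-coordinates of the finitely many crossings of $p+\mathcal D$ by $x([0,T])$. They are distinct unless $F_1$ already has the required periodic orbit. Start with the crossings at times $0$ and $T$. Whenever a third point is closer to one member of the pair than $0.99$ times the distance between the two members, pass to that closer pair.

The process stops. The distances decrease geometrically, so the final pair has coordinates $O(\eta)a(p)$. Call its points $\sigma_1,\sigma_2$, with crossing times $t_1<t_2$. Put $d=\sigma_1-\sigma_2$ and $\bar\sigma=(\sigma_1+\sigma_2)/2$. By the parallelogram law, every other crossing is at distance at least $\sqrt{0.99^2-0.25}\,|d|>0.85|d|$ from $\bar\sigma$.

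*The perturbation.* Choose a smooth $\chi:H\to[0,1]$ that equals one within $0.6|d|$ of $\bar\sigma$, vanishes beyond $0.8|d|$, and has $|\nabla\chi|\le6/|d|$. For $b\in H$ with $|b-d|\le0.01|d|$, define

$$e_b(t)=\frac{2(n-1)}N\,\psi(t)\,\frac{B(t)^Tb}{\|B(t)\|_{\rm F}^2},\qquad w_2=\chi(\sigma)\,e_b(s),$$

with $w_2=0$ outside the box. This field is $C^1$. Both $|e_b|$ and $|\dot e_b|$ are $O(|d|)=O(\eta)a(p)$, so $|w_2|=O(\eta)a$. By (13), for small $\eta$,

$$\|Dw_2\|\le\frac{2(n-1)}N\,\frac{|b|}{\|B\|_{\rm F}}\,\frac6{|d|}\big(\|B\|_{\rm F}+o(1)\big)+O(\eta)\le\frac{13n}N<\frac\theta2 .$$

Thus $w=w_1+w_2$ has $\|w\|_*\le\theta$ and the required support.

Follow the orbit of $F_1+w_2$ from $x(t_2)$. As long as $\chi=1$, (13) gives $\dot s=1+O(\eta)$ and

$$\sigma=\sigma_2+G(s)b+o(|d|).$$

By (12), $|\sigma_2+G(s)d-\bar\sigma|=|(G(s)-\frac12I)d|\le|d|/2$. Hence $\sigma$ stays within $0.52|d|$ of $\bar\sigma$, and $\chi=1$ throughout the passage.

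At $s=N$ we have $\sigma=\sigma_2+b+\Delta(b)$, where $\Delta$ is continuous and $|\Delta|\le0.01|d|$. Brouwer's theorem gives a fixed point of $b\mapsto d-\Delta(b)$. For this $b$, the orbit leaves the box with $\sigma=\sigma_1$, that is, at $x(t_1+N)$.

Finally, $w_2$ vanishes on $x([t_1+N,t_2])$. Otherwise a crossing strictly between $t_1$ and $t_2$ would lie within $0.8|d|$ of $\bar\sigma$. The orbit therefore returns to $x(t_2)$, which proves (i). ∎

*Lemma 4:* Let $\varepsilon_j=4^{-j}\varepsilon_0$ with $\varepsilon_0$ small, and let $\|w_j\|_*\le\varepsilon_j^2$. There is a single coupling $k$, with supremum and Lipschitz constant $O(\varepsilon_0)$, for which the following holds. Every solution $x$ of $\dot x=F+w_j$ is the slow part of a solution of (2) with $u=0$, $\varepsilon=\varepsilon_j$ and $|y|\le2\varepsilon_ja(x)$. This solution is periodic if $x$ is. If every $w_j$ is $C^1$ with compact support disjoint from $Z$, then $k$ is $C^1$.

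*Proof:* Take a smooth cutoff $\chi$, equal to one on $[3/4,5/4]$ and supported in $(1/2,3/2)$. Put $k=0$ for $x\in Z$, and otherwise

$$k(x,y)=\sum_j\chi\Big(\frac{|y|}{\varepsilon_ja(x)}\Big)\,w_j(x).$$

Then $k(x,0)=0$, and at most one term is nonzero at any point. Since $|w_j|\le\varepsilon_j^2a$, the $j$th term is continuous, and the product rule bounds its Lipschitz constant by $O(\varepsilon_j)$. Its supremum is $O(\varepsilon_j^2)$. Under the additional hypothesis each term is $C^1$, and the series converges in $C^1$.

Let $x$ be a nonconstant solution, extended to all real times, and let $\varepsilon=\varepsilon_j$. Define

$$y(t)=-\int_0^\infty e^{-s/\varepsilon}\,\dot x(t-s)\,ds.$$

Gronwall's inequality gives $|\dot x(t-s)-\dot x(t)|\le(e^{(L+1)s}-1)|\dot x(t)|$. Hence the integral converges and $|y|=\varepsilon a(x)(1+O(\varepsilon))$. It follows that $k(x,y)=w_j(x)$ along the curve. Also $\dot y=-y/\varepsilon-\dot x$, so $z=x+y$ satisfies $\varepsilon\dot z=x-z$. For constant solutions take $y=0$. ∎

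### D. Proofs of the Assessment Theorems

*Proof of Theorem 1:* The implication (a)⇒(b) is immediate, and (c)⇒(d) is Lemma 2(i).

(b)⇒(c). Suppose that some $B_R$ contains closed $\delta$-curves for every $\delta$. Lemma 3, with $K=\overline B_R$ and $\theta=\varepsilon_j^2$, gives fields $w_j$ such that $F+w_j$ has a nonconstant periodic orbit in $B_{R+1}$. Lemma 4 gives one $C^1$ lag model that has a nonconstant periodic solution in $\{|x|,|y|\le R+1\}$ for every $\varepsilon_j$. Since $\varepsilon_0$ may be arbitrarily small, this also proves the last assertion.

(d)⇒(a). Take $\delta$ from (4) on $B_{R+1}$. In the region considered, $|\dot x-F(x)|\le\ell|y|$ for some $\ell\ge1$. Apply Lemma 1 with $\mu=R$ and $\kappa=\delta/(2\ell)$. Either $a(x(t))\to0$, or $x$ is eventually a $\delta/2$-curve, in which case $a(x(t))\to0$ by Lemma 2(ii). Then $y\to0$ by (8), and (a) follows by compactness. ∎

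The second proof uses two converse Lyapunov theorems.

- By [18], an ISS ROM has a smooth, proper, positive definite $V_1$ and functions $\varphi,\varphi_1\in\mathcal K_\infty$ such that $\nabla V_1\cdot F(x,u)\le-\varphi_1(|x|)$ whenever $|u|\le\varphi(|x|)$.
- By [19], if the origin is stable and attractive for all solutions of an upper semicontinuous differential inclusion with nonempty compact convex values, then its basin is open and carries a smooth, proper, positive definite $U$ with $\nabla U\cdot v\le-U$ for every admissible velocity $v$.

*Proof of Theorem 2:* Clearly (a) implies (b). We show that (d) implies (a), (6) and (c), and that failure of (d) contradicts both (b) and (c).

**Sufficiency.** Let $V$ and $\delta$ satisfy (4) on $B_r$. By Lemma 2(ii), a small sublevel set $\mathcal N$ of $V$ in $\overline B_{r/2}$ is a neighborhood of the origin in which all $\delta/2$-curves remain and tend to zero.

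Shrink $\varphi$ so that $|F(x,u)-F(x)|\le\delta a(x)/4$ when $|x|\le r$ and $|u|\le\varphi(|x|)$. Choose a continuous function $\varrho$ with $0\le\varrho\le\delta a/4$ that equals $\delta a/4$ near the origin and vanishes outside $\mathcal N$. Consider

$$\dot x\in\operatorname{co}\{F(x,u):|u|\le\varphi(|x|)\}+\varrho(x)\overline B_1 .$$

In $B_r$ its solutions are $\delta/2$-curves. Outside $\mathcal N$, the function $V_1$ decreases at a rate bounded away from zero. The origin is therefore globally asymptotically stable. Let $U$ be the function given by [19], with $\alpha_1(|x|)\le U\le\alpha_2(|x|)$ and $\alpha_1,\alpha_2\in\mathcal K_\infty$.

Choose $\nu\in\mathcal K_\infty$ with $\nu(|x|)\le a(x)$ for $|x|\le1$, and define

$$\omega(s)=\max\{\varphi^{-1}(s),\nu^{-1}(\sqrt s)\},\qquad \alpha(s)=\alpha_1^{-1}\big(2\alpha_2(\omega(s))\big),$$

$$\beta(s,t)=\alpha_1^{-1}\big(2e^{-t/2}(\alpha_2(s)+s)\big).$$

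These functions depend on the ROM only.

Now fix an FOM and $\mu$, and take $R>\max\{\beta(2\mu,0)+\alpha(\mu),\,M_\mu\mu+1\}$. There is $c>0$ such that, for $|x|\le R$,

$$\nabla U\cdot(F(x,u)+d)\le-U/2\qquad\text{if }|u|\le\varphi(|x|),\ |d|\le2c\,a(x).\tag{14}$$

Near the origin this follows from the choice of $\varrho$, and elsewhere from compactness. Also, $\nu(|x|)/a(x)$ is bounded for $0<|x|\le R$.

While $|x|,|y|\le R$, we have $\dot x=F(x,u)+d$ with $|d|\le\ell|y|$ for some $\ell$. Apply Lemma 1 with $\kappa\le c/\ell$ so small that $\kappa a(x)\le|x|$ on $\overline B_R$.

If $|x|\ge\omega(\|u\|)$, then $|u|\le\varphi(|x|)$ and $\sqrt{\|u\|}\le\nu(|x|)$. For small $\varepsilon$, (8) then gives $|d|\le2ca+\ell Ce^{-\lambda t/2\varepsilon}|y(0)|$. By (14),

$$\dot U\le-U/2+C'e^{-\lambda t/2\varepsilon}|y(0)|\qquad\text{whenever }U\ge\alpha_2(\omega(\|u\|)).$$

Once $\lambda/(2\varepsilon)\ge C'+1/2$, integration yields

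$$U(x(t))\le e^{-t/2}\big(U(x(0))+|y(0)|\big)+\alpha_2(\omega(\|u\|)).$$

This implies (5). By (5), (7) and the choice of $R$, neither $|x|$ nor $|y|$ reaches $R$ when $\varepsilon$ is small, so the estimates hold for all $t\ge0$. Inequality (6) follows from (8). Setting $u=0$ in (5) and (6) gives (c).

**Necessity.** Suppose that (d) fails. Then the origin is not asymptotically stable for the inclusion (3), whatever $\delta$ is. Otherwise [19] would give $\nabla U\cdot F+\delta|\nabla U|a\le-U$ near the origin, which implies (d). We construct the fields $w_j$ of Lemma 4 in two cases.

*Case 1: every ball about the origin contains closed $\delta$-curves for every $\delta$.* By Lemma 3, for each $j$ there is a $C^1$ field of norm at most $\varepsilon_j^2$ that creates a periodic orbit. Its support and the orbit are compact subsets of an arbitrarily small punctured ball. With one such field for each $j$, Lemma 4 gives a $C^1$ lag model that violates (b).

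For (c), fix $j$ and choose infinitely many such fields, with supports and orbits in disjoint annuli that shrink to the origin. Their sum $w_j$ still has $\|w_j\|_*\le\varepsilon_j^2$. For each $\varepsilon_j$, the resulting lag model has periodic solutions accumulating at the origin. Thus (c) fails.

*Case 2: some $B_r$, $r\le1$, contains no closed $\delta_0$-curve for some $\delta_0>0$.* By Lemma 2, any $\delta_0/4$-curve that stays in a compact subset of $B_r$ in forward or backward time tends to the origin in that direction. For $\delta\le\delta_0/4$, stability of (3) would thus imply asymptotic stability. So the origin is unstable for (3).

Take $\varepsilon_0$ small and apply Lemma 3 with $K=\overline B_{r/2}$ and $\theta=\varepsilon_j^2\le\delta_0/4$. Alternative (i) is impossible, since it would give a closed $\delta_0$-curve in $B_r$. Instability and alternative (ii) therefore give $\rho_j>0$ with the following property. For every $s>0$ there is a $C^1$ field $w_{j,s}$, compactly supported off the origin and with $\|w_{j,s}\|_*\le\varepsilon_j^2$, such that a solution of $F+w_{j,s}$ travels within $\overline B_{3r/4}$ from $|x|\le s$ to $|x|\ge\rho_j$.

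Given any $\beta\in\mathcal{KL}$, choose $s_j\le1$ with $\beta(2s_j,0)<\rho_j$, and use $w_{j,s_j}$ in Lemma 4. The lifted solutions have $|y(0)|\le|x(0)|\le s_j$ and violate (5). Hence (b) fails.

For (c), fix $j$, let $s\to0$, and shift the solutions so that they end at time zero. Their durations tend to infinity, because $|\dot x|\le2L|x|$. By the Arzelà–Ascoli theorem, along a subsequence the fields converge to some $w_j$ with $\|w_j\|_*\le\varepsilon_j^2$. The solutions converge to a solution of $F+w_j$ on $(-\infty,0]$ that lies in $\overline B_{3r/4}$ and has $|x(0)|\ge\rho_j$.

This solution is a $\delta_0/4$-curve, so it tends to the origin as $t\to-\infty$. The same holds for its lift in Lemma 4. The origin of that lag model is therefore unstable for every $\varepsilon_j$, and (c) fails. ∎

## IV. Case Study

### A. Secondary Control with a Scheduled Gain

Let a linear secondary controller be scaled by a $C^1$ activation $q(x)\ge0$, so that $F(x)=q(x)Ax$ with $A$ Hurwitz. Choose $Q\succ0$ with $A^TQ+QA=-I$, and put $V=x^TQx$. Then

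$$\nabla V\cdot F=-q|x|^2,\qquad |\nabla V||F|\le2\|Q\|\|A\|\,q|x|^2.$$

The angle condition holds with a constant independent of $q$. By Theorem 1, every FOM converges to its equilibrium set on bounded regions for small $\varepsilon$, whatever deadbands or flat points the activation has.

### B. Comparison with Quadratic-Type Lyapunov Functions

In its usual form [4], [5], the quadratic-type condition bounds $|\nabla V|$ and $|F|$ by multiples of a function whose square is dominated by $-\nabla V\cdot F$. Equivalently,

$$\nabla V\cdot F\le-c\,(|\nabla V|^2+|F|^2)\tag{15}$$

for some $c>0$. This implies (4). To see that the converse fails, consider the ISS ROM

$$\dot x=-(x_1^4+x_2^2)\,x+u,\qquad x\in\mathbb R^2 .$$

It satisfies Theorem 2(d) with $V=|x|^2$, so all its FOMs satisfy (5).

Suppose that a $C^1$ function with $V(0)=0$ satisfied (15) near the origin. Its radial derivative would obey

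$$c|F|\le\partial_rV\le|F|/c,\qquad \partial_rV\ge2c|\nabla V|.$$

The last inequality makes $V$ nondecreasing along the spiral with radius $re^{s/c}$ and polar angle $\pi/2-s$, for $0\le s\le\pi/2$. With $\Lambda=e^{\pi/2c}$, integration along the two axes gives

$$\frac{c\,r^4}4\le V(0,r)\le V(\Lambda r,0)\le\frac{(\Lambda r)^6}{6c}.$$

This is impossible for small $r$. The quadratic-type condition is therefore not necessary.

### C. Inverters with Virtual Inertia

A lossless network with linear droop has the ROM

$$\dot\vartheta=\omega,\qquad M\dot\omega=-D\omega-\nabla\Pi(\vartheta).$$

Here $M,D$ are positive diagonal matrices, $\Pi=-\sum_{i<j}b_{ij}\cos(\vartheta_i-\vartheta_j)-\sum_iP_i^*\vartheta_i$, and the angles are treated as real variables. Take the classical energy function with a cross term,

$$V=\tfrac12\omega^TM\omega+\Pi+c\,\omega^TM\nabla\Pi.$$

For small $c>0$, it satisfies $\dot V\le-c'(|\omega|^2+|\nabla\Pi|^2)$ with $c'>0$. Both $|\nabla V|$ and $|F|$ are $O(|\omega|+|\nabla\Pi|)$. Thus Theorem 1(d) holds, even at degenerate power-flow solutions.

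The outcome changes if the droop curve is flat at the nominal frequency. For one inverter connected to a stiff grid, consider

$$\dot\vartheta=\omega,\qquad \dot\omega=-\omega^3-\sin\vartheta.$$

By LaSalle's principle, all bounded solutions converge and the origin is asymptotically stable. However, $DF(0)$ has eigenvalues $\pm i$, and small circles about the origin are closed $\delta$-curves for every $\delta$. By Theorem 1, some $C^1$ lag model oscillates for arbitrarily small $\varepsilon$.

In this example an ordinary power measurement filter already destroys stability. The FOM

$$\dot\vartheta=\omega,\qquad\dot\omega=-\omega^3-z,\qquad\varepsilon\dot z=\sin\vartheta-z$$

has the characteristic polynomial $\varepsilon s^3+s^2+1$ at the origin. It has roots in the open right half-plane for every $\varepsilon>0$.

## V. Conclusion

Under Assumptions 1–3, a ROM certifies convergence of all its full-order models, on bounded regions and for small $\varepsilon$, exactly when it is a uniform gradient field on every ball. For an ISS ROM, the local version with a positive definite potential is exactly what removes the offset from a stability estimate whose gains depend on the ROM only. The test involves only the direction of the reduced vector field, so it does not require any particular rate of convergence. When it fails, neither a stable boundary layer nor a weak coupling is enough to guarantee the conclusion, and further information about the interconnection is needed.
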